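# THE NUMBER OF ITERATIONS OF THE MODIFIED DINKELBACH METHOD FOR QUADRATIC FRACTIONAL PROGRAMS WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a strictly concave and $g$ a convex quadratic function of $n$ variables. Let $S$ be given by $m$ linear inequalities, with $g>0$ on $S$ and $f>0$ somewhere on $S$. Ibaraki, Ishii, Iwase, Hasegawa and Mine modified Dinkelbach's method so that it maximizes $f/g$ over $S$ exactly, by solving finitely many quadratic programs. We bound this number for arbitrary real coefficients.

The method takes at most $O(mn\log 2n)+2\log_2\kappa$ iterations, where $\kappa$ is the maximum of $|g|$ on $\{f\ge0\}$ divided by the denominator at the optimum. Let $\gamma$ be the minimum of $g$ on $\{f=0\}$. (i) If $\gamma\ge0$, for instance if $g$ is a sum of squares, a preliminary search removes the second term, and $O(mn\log 2n)$ quadratic programs suffice whatever the data. (ii) For $n\ge2$ and $m\ge3n$, the method can take $mn/45$ iterations with $\gamma>0$ and $\kappa<3$. (iii) For $n\ge2$ and every objective with $\gamma<0$, it takes at least $2^n-1$ iterations on some polytope with $2n$ facets.

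The upper bounds rest on a nonlinear counterpart of the lemma behind Radzik's strongly polynomial bound for linear 0-1 ratios.

## 1. Introduction

This paper is concerned with the problem

$$QF:\quad \text{maximize } f(x)/g(x)\quad\text{subject to } x\in S=\{x\in\mathbb R^n\mid Ax\le b\}, \tag{1.1}$$

where $A$ has $m\ge1$ rows and

$$f(x)=\tfrac12x^tCx+r^tx+s,\qquad g(x)=\tfrac12x^tDx+p^tx+q .$$

The symmetric matrices $C$ and $D$ are negative definite and positive semidefinite, respectively. The coefficients are arbitrary real numbers. We assume throughout that

$$g>0\text{ on }S,\qquad f>0\text{ at some point of }S. \tag{1.2}$$

For $\xi\ge0$, the associated quadratic program is

$$Q(\xi):\quad z(\xi)=\max\{f(x)-\xi g(x)\mid x\in S\}. \tag{1.3}$$

By Jagannathan [9] and Dinkelbach [5], the optimal value $\xi^0$ of $QF$ is the zero of $z$. Dinkelbach's method is Newton's method for this zero. It converges superlinearly [15], but in general it does not stop.

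Ibaraki, Ishii, Iwase, Hasegawa and Mine [8] gave two finite algorithms. Their Algorithm A follows the optimal bases of $Q(\xi)$ from $0$ to $\xi^0$. Their Algorithm B moves to the end of the interval of the current basis and then takes a Dinkelbach step. Finiteness comes from counting bases and their recurrences, which gives an exponential bound. In their experiments Algorithm B needed only a few iterations.

For linear ratios over 0-1 vectors, Radzik [14] proved that the number of Dinkelbach steps is bounded by a polynomial in the dimension alone. Dadush, Koh, Natura and Végh [4] obtained $O(n\log n)$ steps for a look-ahead variant. Both proofs use a lemma of Goemans: a sequence of signed sums of $N$ given numbers can be halved only $O(N\log N)$ times. In $QF$ the relevant quantities are not linear in the data, and the corresponding statement is false (Example 3.1). A rate of convergence does not suffice either, since with real data a change of basis can occur arbitrarily close to $\xi^0$. Megiddo's parametric search [12] takes a different route: it simulates a suitable algorithm for the subproblem and says nothing about Dinkelbach steps.

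We prove a bound of Radzik's kind for $QF$. Let $x^0$ be the optimal solution, let $E$ be the ellipsoid $\{x\mid f(x)\ge0\}$, and put

$$\kappa=\frac{\max_E|g|}{g(x^0)},\qquad \gamma=\min_{f(x)=0}g(x),\qquad \Gamma=\max_{f(x)=0}g(x). \tag{1.4}$$

The numbers $\gamma$ and $\Gamma$ depend on the objective only. We have $\kappa\ge1$, and $\Gamma>0$ by (1.2) and the convexity of $g$. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute. The results are as follows.

- Algorithm B takes at most $O(mn\log2n)+2\log\kappa$ iterations (Theorem 4.3).
- If $\gamma>0$, it takes at most $O(mn\log2n)+\log(\Gamma/\gamma)$ iterations, whatever the entries of $A$ and $b$ (Theorem 5.3).
- If $\gamma\ge0$, Algorithm B preceded by a search for a starting value solves $QF$ with $O(mn\log2n)$ quadratic programs, independently of all the data (Theorem 5.4).
- The term $mn\log2n$ for Algorithm B is best possible up to the logarithm, for $n\ge2$ and $m\ge3n$ (Theorem 6.1).
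- If $\gamma<0$ and $n\ge2$, Algorithm B takes at least $2^n-1$ iterations on some polytope with $2n$ facets (Theorem 6.3).

No nondegeneracy is assumed. We count quadratic programs, not the pivots or arithmetic operations spent on each. The cost of one quadratic program is a separate question; see [3] for a recent result in the separable case.

The main tool is Theorem 3.3. It says that a sequence of algebraic functions of $N$ real numbers, of degree $d$ and with moderate integer coefficients, can converge quadratically for only $O(N\log 2d)$ steps without reaching its limit. The step which [8] added to Dinkelbach's method is what keeps the iterates within such a family.

## 2. The modified Dinkelbach method

Let $x(\xi)$ be the unique solution of $Q(\xi)$, so that $x^0=x(\xi^0)$. Write $G(\xi)=g(x(\xi))$ and $g^0=g(x^0)$. The Dinkelbach step is

$$T(\xi)=\frac{f(x(\xi))}{g(x(\xi))}=\xi+\frac{z(\xi)}{G(\xi)} .$$

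Since $x(\xi)$ is feasible for $Q(\xi')$,

$$z(\xi')\ge z(\xi)-(\xi'-\xi)G(\xi). \tag{2.1}$$

Hence $z$ is decreasing and $G$ is nonincreasing. For $0\le\xi\le\xi^0$ we also get

$$(\xi^0-\xi)g^0\le z(\xi)\le(\xi^0-\xi)G(\xi),\qquad f(x(\xi))\ge f(x^0)>0. \tag{2.2}$$

In particular $x(\xi)\in E$, $T(\xi)>0$ and $\xi\le T(\xi)\le\xi^0$.

One more elementary fact will be used. If a quadratic function $\psi$ with Hessian $K$ attains its maximum over $S$ at $x$, then $\nabla\psi(x)^t(x^0-x)\le0$, and therefore

$$\psi(x)\ge\psi(x^0)-\tfrac12(x-x^0)^tK(x-x^0). \tag{2.3}$$

A *basis* is a set $J$ of indices of linearly independent rows of $A$, possibly empty. Its basic solution is defined by

$$\begin{bmatrix}\xi D-C&A_J^t\\ A_J&0\end{bmatrix}\begin{pmatrix}x\\u\end{pmatrix}=\begin{pmatrix}r-\xi p\\ b_J\end{pmatrix}. \tag{2.4}$$

The matrix is nonsingular for all $\xi\ge0$. The basis is *feasible* at $\xi$ if $Ax\le b$ and $u\ge0$, and then $x=x(\xi)$. By the theorems of Kuhn-Tucker and Carathéodory, every $\xi\ge0$ has a feasible basis.

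The set of $\xi\ge0$ at which $J$ is feasible is closed. Its connected components, which may be single points, are called *basis intervals*. A positive finite endpoint of a basis interval is called a *breakpoint*.

**Algorithm B** ([8], Section 5)

B1: Set $i\leftarrow0$. Set $\xi_0\leftarrow0$, unless a starting value in $[0,\xi^0]$ is supplied.

B2: Solve $Q(\xi_i)$ and take any feasible basis. Find the right endpoint $\beta_i$ of its basis interval containing $\xi_i$.

B3: If $\beta_i<\infty$ and $z(\beta_i)>0$, set $\xi_{i+1}\leftarrow T(\beta_i)$, increase $i$ by one and go to B2.

B4: The interval contains $\xi^0$. Solve $z(\xi)=0$ on it by means of (2.4), and stop.

An *iteration* is one execution of Step B2. Every iteration except the last has $\xi_i\le\beta_i<\xi^0$.

**Remark 2.1.** As in [8], computation is exact. Apart from $Q(\xi_i)$, an iteration needs linear algebra and the real roots of $O(m)$ univariate polynomials of degree $O(n)$.

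## 3. Length of squaring chains

A sequence $e_1,\dots,e_k$ is called a *squaring chain* if

$$0<e_1\le\tfrac12,\qquad 0<e_{i+1}\le e_i^2\quad(1\le i<k).$$

Every subsequence of a squaring chain is again one. The *norm* of an integer polynomial means the sum of the absolute values of its coefficients. It is submultiplicative. Degree means total degree.

**Example 3.1.** Take $a_j=2^{-2^{j-1}}$ for $j=1,\dots,N$. The products of distinct $a_j$ take all the values $2^{-i}$, $0\le i<2^N$. Thus values of polynomials of degree at most $N$ and norm 1 can be halved exponentially many times.

Next let $c=\lfloor\log d\rfloor+1$ and $a_j=2^{-2^{c(j-1)}}$. The powers $a_j^{2^l}$, $0\le l<c$, have degree at most $d$ and form a squaring chain of length $Nc$. We now show that no choice of $a$ does much better.

**Lemma 3.2.** Let $a\in\mathbb R^N$ and $N,d,H\ge1$. Let $\rho_i=P_i(a)/Q_i(a)$, where $P_i,Q_i$ are integer polynomials of degree at most $d$ and norm at most $H$, and $Q_i(a)\ne0$. If $|\rho_1|,\dots,|\rho_k|$ is a squaring chain, then

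$$k\le2N\log(32d)+2\log\log(8H).$$

*Proof.* By induction on $j$,

$$|\rho_j|\le\tfrac12\prod_{i<j}|\rho_i|. \tag{3.1}$$

For $I\subseteq\{1,\dots,k\}$, define the polynomial

$$R_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i .$$

Let $I\ne I'$, and suppose that the largest index $j$ in their symmetric difference belongs to $I'$. Then (3.1) gives $0<|R_{I'}(a)|\le\frac12|R_I(a)|$. So each of the $2^k$ numbers $|R_I(a)|$ exceeds the sum of all the smaller ones.

It follows that the $2^{2^k}$ sums of subfamilies of $\{R_I\}$ have distinct values at $a$. They are therefore distinct polynomials. Each has degree at most $kd$ and norm at most $(2H)^k$. There are $\binom{N+kd}{N}$ monomials available, and each coefficient takes at most $2(2H)^k+1\le(8H)^k$ values. Hence

$$2^k\le\binom{N+kd}{N}\,k\log(8H). \tag{3.2}$$

We may assume $k\ge N$. The binomial coefficient is then at most $(6dk/N)^N$. Take logarithms in (3.2), and apply $\log y\le y/4+1.1$ to $y=k/N$ and to $y=k$. This gives

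$$k\le N\log(6d)+k/2+1.1N+1.1+\log\log(8H),$$

which implies the claim. Q.E.D.

Call a real number *$(d,H)$-algebraic over $a$* if it is a root of $P(a,Y)$ for some integer polynomial $P(X_1,\dots,X_N,Y)$ of degree at most $d$ and norm at most $H$, where $P(a,Y)$ is not identically zero in $Y$.

**Theorem 3.3.** For every $a\in\mathbb R^N$, a squaring chain of numbers that are $(d,H)$-algebraic over $a$ has length

$$O(N\log2d+\log\log8H).$$

*Proof.* Discard the first $\lceil\log2d\rceil$ terms. Each remaining term $e$ has $\lambda=\log(1/e)\ge2d$.

Write its equation as $\sum_jc_j(a)e^j=0$. At least two summands are nonzero, and the largest in absolute value is at most $d$ times the second largest. Let $j<l$ be the indices of these two. Then

$$d^{-1}e^{\,l-j}\le|c_j(a)/c_l(a)|\le d\,e^{\,l-j}.$$

Put $\nu=\lceil d/(l-j)\rceil$ and $\rho=(c_j(a)/c_l(a))^\nu$. We have $\nu\le d$, $d\le\nu(l-j)\le2d$ and $\log d\le\lambda/2$. Therefore

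$$d\lambda/2\le\log(1/|\rho|)\le4d\lambda. \tag{3.3}$$

Keep every fourth term. From one kept term to the next, $\lambda$ grows by a factor of at least 16. By (3.3), the corresponding numbers $|\rho|$ form a squaring chain. Their numerators and denominators have degree at most $d^2$ and norm at most $H^d$, so Lemma 3.2 gives the bound. Q.E.D.

**Remark 3.4.** Lemma 3.2 contains Goemans' lemma [14]. Suppose that $y_1,\dots,y_k\in\{0,\pm1\}^N$ and $0<y_{i+1}^tc\le\frac12y_i^tc$. Scale $c$ so that $y_k^tc=1$, and put $a_j=2^{-c_j}$. Read backwards, the numbers $2^{-y_i^tc}$ form a squaring chain of quotients of monomials in $a$. Hence $k=O(N\log2N)$.

The idea that doubly exponential sequences behave like algebraically independent numbers comes from lower bounds in algebraic complexity. It is found in Strassen [17], and the counting of sums of products in Shoup and Smolensky [16]. A count of parameters was also used for projections of polytopes in [6]. Here the idea is used to bound an algorithm from above.

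By a *linear fractional function* we mean $\mu(\xi)=(c_1\xi+c_2)/(c_3\xi+c_4)$ with real coefficients and $c_1c_4\ne c_2c_3$.

**Corollary 3.5.** There is a number $M=O(mn\log2n)$, depending only on $m$ and $n$, with the following property. For every instance of $QF$ and every linear fractional function $\mu$, a squaring chain formed by values of $\mu$ at breakpoints has length at most $M$.

*Proof.* A linear change of variables does not affect basis intervals, so we may assume that $C=-I$ and $D$ is diagonal. The data then form a vector $a$ of $m(n+1)+3n+2$ real numbers.

Fix a basis, and let $\Delta$ be the determinant of (2.4). It has constant sign for $\xi\ge0$. The system has order at most $2n$, and its entries are integer polynomials in $(a,\xi)$ of degree and norm at most 2. By Cramer's rule, every multiplier and every slack has the form $P(a,\xi)/\Delta$, where $P$ has degree at most $d=4n+1$ and norm at most $H=(n+1)(2n)!\,4^n$.

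Let $\beta$ be a breakpoint of this basis. Some multiplier or slack is nonnegative at $\beta$ and negative at points arbitrarily near $\beta$. Its numerator $P(a,\cdot)$ vanishes at $\beta$ and is not identically zero. Consequently $\mu(\beta)$ is a root of

$$(c_1-c_3Y)^d\,P\Bigl(a,\frac{c_4Y-c_2}{c_1-c_3Y}\Bigr),$$

which is not identically zero in $Y$. Thus $\mu(\beta)$ is $(3d,2^dH)$-algebraic over $(a,c_1,\dots,c_4)$. Apply Theorem 3.3. Q.E.D.

The coefficients of $\mu$ are arbitrary. In particular they may involve the unknown $\xi^0$. The letter $M$ keeps this meaning below.

## 4. Number of iterations of Algorithm B

**Lemma 4.1.** Let $\mu$ be a linear fractional function that is finite and decreasing on $[0,\xi^0]$, with $\mu(\xi^0)=0$ and $\mu(T(\xi))\le\mu(\xi)^2$ on this interval. If Algorithm B has $\mu(\xi_{i_0})\le\frac12$ for some $i_0\ge1$, it takes at most $M+i_0+1$ iterations.

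*Proof.* Consider the iterations $i\ge i_0$ other than the last. Each $\beta_i$ is a breakpoint with $0<\mu(\beta_i)\le\frac12$. For two consecutive such iterations,

$$\mu(\beta_{i+1})\le\mu(\xi_{i+1})=\mu(T(\beta_i))\le\mu(\beta_i)^2 .$$

By Corollary 3.5 there are at most $M$ of them. Q.E.D.

**Lemma 4.2.** Let $e(\xi)=1-\xi/\xi^0$. Then

(a) the iterates of Algorithm B satisfy $e(\xi_i)\le4^{-i}\kappa^2$;

(b) $e(T(\xi))\le7\kappa^2e(\xi)^2$ for $0\le\xi\le\xi^0$.

*Proof.* Put $\Lambda=\max_E|g|$.

(a) This part is Radzik's argument [14]. For $\xi<\xi^0$ and $\xi^+=T(\xi)$, (2.1) gives $z(\xi)\ge z(\xi^+)+(\xi^+-\xi)G(\xi^+)$. That is,

$$\frac{z(\xi^+)}{z(\xi)}+\frac{G(\xi^+)}{G(\xi)}\le1 .$$

So a Dinkelbach step reduces the product $zG$ by a factor of at least 4. The move from $\xi_i$ to $\beta_i$ does not increase it. By (2.2),

$$e(\xi)\,\xi^0(g^0)^2\le z(\xi)G(\xi)\le\xi^0\Lambda^2,$$

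and (a) follows.

(b) Choose affine coordinates in which $f(x)=\phi\,(1-\|x\|^2)$ with $\phi>0$. Then $E$ is the unit ball. From

$$2p^tx=g(x)-g(-x),\qquad x^tDx=g(x)+g(-x)-2g(0)$$

we get $\|p\|\le\Lambda$ and $\|D\|\le4\Lambda$. Thus $\|\nabla g\|\le5\Lambda$ on $E$.

Let $\delta=\|x(\xi)-x^0\|$. By (2.3), $z(\xi)\ge(\xi^0-\xi)g^0+\phi\delta^2$. Hence

$$(\xi^0-T(\xi))G(\xi)=(\xi^0-\xi)G(\xi)-z(\xi)\le5\Lambda(\xi^0-\xi)\delta-\phi\delta^2\le\frac{25\Lambda^2}{4\phi}(\xi^0-\xi)^2 .$$

Divide by $\xi^0G(\xi)$, and use $G(\xi)\ge g^0$ and $\xi^0\le\phi/g^0$. Q.E.D.

**Theorem 4.3.** On every instance of $QF$, Algorithm B takes at most $M+2\log\kappa+4$ iterations.

*Proof.* Let $\mu=7\kappa^2e$ and $i_0=\lceil2+2\log\kappa\rceil$. Lemma 4.2(b) gives $\mu(T(\xi))\le\mu(\xi)^2$. If iteration $i_0$ is reached, Lemma 4.2(a) gives $\mu(\xi_{i_0})\le7/16$. Apply Lemma 4.1. Q.E.D.

The original method of Dinkelbach, $\xi_0=0$ and $\xi_{i+1}=T(\xi_i)$, may run forever. The same argument bounds the number of combinatorial changes during its entire run. Since Theorem 3.3 depends only logarithmically on the degree, nonlinear constraints can be allowed here.

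**Theorem 4.4.** Consider the original Dinkelbach method.

(a) For $QF$, there are at most $2M+2\log\kappa+3$ indices $i$ such that the basis found for $\xi_i$ is infeasible at $\xi_{i+1}$.

(b) Let $S$ instead be a convex set satisfying (1.2) and given by polynomial inequalities $q_j(x)\le0$ of degree at most $\delta$, where $\delta\ge2$. Let $N$ be the total number of nonzero coefficients of $f$, $g$ and the $q_j$. Then the set of constraints active at $x(\xi_i)$ changes at most $O(Nn^2\log\delta)+2\log\kappa$ times.

*Proof.* The proof of Lemma 4.2 applies to the original method, and uses only that $S$ is closed and convex. Take $\mu$ and $i_0$ as in Theorem 4.3.

(a) Each such index $i\ge i_0$ yields a breakpoint $\beta_i\in[\xi_i,\xi_{i+1})$. If $i'\ge i+2$ is another such index, then

$$\mu(\beta_{i'})\le\mu(\xi_{i+2})\le\mu(\xi_{i+1})^2\le\mu(\beta_i)^2. \tag{4.1}$$

Taking every second index gives a squaring chain, and Corollary 3.5 applies.

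(b) Let $a$ be the vector of the $N$ coefficients. The statement that constraint $j$ is active at $x(\xi)$ is a formula in $(a,\xi)$ with two blocks, $\exists x\,\forall x'$, of $n$ variables each. Its polynomials have degree at most $\delta+2$ and bounded integer coefficients. By quantifier elimination ([1], Theorem 14.16), it is equivalent to a Boolean combination of sign conditions on integer polynomials of degree $\delta^{O(n^2)}$, with coefficients of bit size $\delta^{O(n^2N)}$.

If the active set changes at an index $i\ge i_0$, one of these polynomials has different signs at $\xi_i$ and $\xi_{i+1}$. It is then not identically zero in $\xi$ and has a root $\beta_i\in[\xi_i,\xi_{i+1}]$. For all but at most one of these indices, $\beta_i<\xi^0$. By (4.1), every second value $\mu(\beta_i)$ gives a squaring chain. Substitute as in Corollary 3.5 and apply Theorem 3.3. Q.E.D.

## 5. The case $\gamma\ge0$

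In this section the denominator is nonnegative wherever the numerator vanishes. This holds if $g$ is a sum of squares of affine functions, such as a variance. It also holds for a linear $g$ that is nonnegative on $E$.

The first lemma is based on the optimality condition for trust region problems [13].

**Lemma 5.1.** Let $\gamma\ge0$. Let $\bar x$ minimize $g$ on $\{f=0\}$, and define $\tau$ by $\nabla g(\bar x)=\tau\nabla f(\bar x)$. Then $h=g-\tau f$ is convex, $h\ge\gamma$ on $\mathbb R^n$, and $h\le\Gamma$ on $E$. Moreover $h>0$ on $S\cap E$, and $h>0$ on $S$ if $\tau\ge0$.

*Proof.* The multiplier $\tau$ exists because $\nabla f(\bar x)\ne0$. For every $x$ with $f(x)=0$,

$$0\le h(x)-h(\bar x)=\tfrac12(x-\bar x)^t(D-\tau C)(x-\bar x).$$

The real multiples of these vectors $x-\bar x$ are dense in $\mathbb R^n$. So $h$ is convex, with minimum $h(\bar x)=\gamma$. Its maximum on $E$ is attained on the boundary, where $h=g$.

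If $\tau\le0$, then $h\ge g>0$ on $S\cap E$, and $h=g$ when $\tau=0$. If $\tau>0$, then $h$ is strictly convex and can vanish only at $\bar x$. In that event $g(\bar x)=0$, so $\bar x\notin S$. Q.E.D.

For $\xi\ge0$ with $\tau\xi<1$, define the increasing function

$$\eta(\xi)=\frac{\xi}{1-\tau\xi}.$$

Since $1-\tau\xi^0=h(x^0)/g(x^0)>0$, it is defined on $[0,\xi^0]$. Put $\eta^0=\eta(\xi^0)$. The identity

$$f-\xi g=(1-\tau\xi)\,(f-\eta(\xi)h)$$

shows that $x(\xi)$ maximizes $f-\eta(\xi)h$ over $S$. For $\xi\le\xi^0$ we also have

$$\eta(T(\xi))=\frac{f(x(\xi))}{h(x(\xi))},\qquad\eta^0=\frac{f(x^0)}{h(x^0)}. \tag{5.1}$$

In this parameter the convergence is quadratic from the start, with constant 1.

**Lemma 5.2.** Let $\gamma\ge0$ and $\mu(\xi)=1-\eta(\xi)/\eta^0$. Then $\mu(T(\xi))\le\mu(\xi)^2$ for $0\le\xi\le\xi^0$.

*Proof.* A nonnegative quadratic function is the squared norm of an affine map. Let $w$ and $w^0$ be the values of such a map for $h$ at $x=x(\xi)$ and at $x^0$. Write $\eta=\eta(\xi)$. By (2.3) and (5.1),

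$$f(x)-\eta h(x)\ge(\eta^0-\eta)\|w^0\|^2+\eta\|w-w^0\|^2\ge\frac{\eta(\eta^0-\eta)}{\eta^0}\|w\|^2 .$$

The last expression is the minimum of the middle one over all vectors $w^0$. Dividing by $\|w\|^2=h(x)>0$ gives $\eta(T(\xi))\ge2\eta-\eta^2/\eta^0$, which is the claim. Q.E.D.

**Theorem 5.3.** If $\gamma>0$, Algorithm B takes at most $M+\log(\Gamma/\gamma)+3$ iterations.

*Proof.* Assume that the algorithm reaches iteration $i_0=1+\lceil\log(\Gamma/\gamma)\rceil$. By (2.2), (5.1) and Lemma 5.1, $\eta(\xi_1)\ge\eta^0\gamma/\Gamma$. Lemma 5.2 then gives

$$\mu(\xi_{i_0})\le(1-\gamma/\Gamma)^{2^{i_0-1}}\le(1-\gamma/\Gamma)^{\Gamma/\gamma}<\tfrac12 .$$

Apply Lemma 4.1. Q.E.D.

The term $\log(\Gamma/\gamma)$ is spent on approaching $\eta^0$ to within a constant factor. It can be removed by bisection on the logarithmic scale, provided that this search also moves to the ends of basis intervals.

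**Algorithm C** (for $\gamma\ge0$)

C1: Compute $\tau$. Solve $Q(0)$ and set $L\leftarrow\eta(T(0))$. Set $U\leftarrow-1/\tau$ if $\tau<0$, and $U\leftarrow z(0)/\min_Sh$ otherwise.

C2: If $U\le4L$, go to C4. Otherwise solve $Q(\xi)$ for $\xi=\eta^{-1}(\sqrt{LU})$, take a feasible basis, and find its basis interval $[\alpha,\beta]$ containing $\xi$.

C3: If $\beta<\infty$ and $z(\beta)>0$, set $L\leftarrow\eta(\beta)$ and go to C2. If $z(\alpha)<0$, set $U\leftarrow\eta(\alpha)$ and go to C2. Otherwise the interval contains $\xi^0$; compute it as in B4 and stop.

C4: Run Algorithm B from $\xi_0=\eta^{-1}(L)$.

The computation of $\tau$ does not involve the constraints. It reduces to diagonalizing the pair $C,D$ and solving a univariate polynomial equation [13].

**Theorem 5.4.** If $\gamma\ge0$, Algorithm C solves $QF$ exactly with at most $5M+9=O(mn\log2n)$ convex quadratic programs over $S$. All but at most one are of the form $Q(\xi)$.

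*Proof.* After C1 we have $0<L\le\eta^0\le U$. For $\tau<0$ the upper bound holds because the range of $\eta$ is $[0,-1/\tau)$. For $\tau\ge0$ the range is $[0,\infty)$. In that case $\min_Sh$ is attained, as for any quadratic function bounded below on a polyhedron, and it is positive by Lemma 5.1. The upper bound then follows from (5.1).

Thus $\xi$ is well defined in C2, and C3 preserves the bounds on $\eta^0$.

Let $(L_j,U_j)$, $j=1,\dots,k$, be the pairs for which C2 solves a subproblem. Put $\lambda_j=\log(U_j/L_j)$. Then $\lambda_j>2$ and $\lambda_{j+1}\le\lambda_j/2$. The numbers

$$\rho_j=\min\{L_j/\eta^0,\ \eta^0/U_j\}$$

satisfy $\lambda_j/2\le\log(1/\rho_j)\le\lambda_j$. Hence the reversed sequence $\rho_k,\rho_{k-2},\rho_{k-4},\dots$ is a squaring chain.

Its terms are distinct, so at most two come from the initial values of $L$ and $U$. Each of the others is the value at a breakpoint of one of the linear fractional functions $\eta/\eta^0$ and $\eta^0/\eta$. Corollary 3.5, applied to the two subsequences, gives $k/2\le2M+2$.

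If C4 is reached, the function $\mu$ of Lemma 5.2 has $\mu(\xi_0)\le3/4$. So $\mu(\xi_2)\le(3/4)^4<1/2$, unless Algorithm B stops earlier. By Lemma 4.1 it takes at most $M+3$ iterations. Step C1 uses at most two quadratic programs, and the total is at most $2+(4M+4)+(M+3)$. Q.E.D.

## 6. Lower bounds

In this section Algorithm B starts from $\xi_0=0$. The factor $mn$ arose above as the number of entries of $A$. We first show that it cannot be reduced, even for a fixed objective with $D=0$.

**Theorem 6.1.** Let $n\ge2$, $m\ge3n$ and

$$f(x)=1+x_1-x_2-\|x\|^2,\qquad g(x)=1+x_1 . \tag{6.1}$$

Then $\gamma>0$ and $\Gamma/\gamma<10$. There is a polyhedron given by at most $m$ inequalities for which (1.2) holds, $\kappa<3$, and Algorithm B takes at least $mn/45$ iterations.

*Proof.* Here $\gamma=\frac32-\sqrt{3/2}$ and $\Gamma=\frac32+\sqrt{3/2}$. The polyhedron will imply about $mn$ tangent inequalities of the parabola $x_2=x_1^2$. The tangents are divided into blocks, and one constraint serves one tangent from every block. A similar division is used for cyclic polygons by Kwan, Sauermann and Zhao [11].

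*The polyhedron.* Let $k=\lfloor n/2\rfloor$, $l=m-2n\ge2$ and $K=kl\ge mn/9$. Define

$$t_K=2^{-9},\qquad t_{j-1}=2^{-9}t_j^2\quad(2\le j\le K).$$

Block $i$ consists of the numbers $t_{i,c}=t_{(i-1)l+c}$, $1\le c\le l$. Put $\theta_0=0$, $\theta_k=1$, and $\theta_i=2t_{i,l}$ for $1\le i<k$. For $t$ in block $i$, both $t$ and $2t$ lie in $[\theta_{i-1},\theta_i]$. Let

$$F_t(x)=x_2-2tx_1+t^2 .$$

Fix $c$ and $i<k$, and write $t=t_{i,c}$, $t'=t_{i+1,c}$, $\theta=\theta_i$. Then $2t\le\theta\le t'/2$. Given $\alpha>0$, put $\alpha'=\alpha(\theta-t)^2/(t'-\theta)^2$. The following polynomial in $y$ vanishes at $\theta$, so it factors as

$$\alpha(y-t)^2-\alpha'(y-t')^2=(y-\theta)(\lambda+\nu y).$$

Comparing coefficients gives $\nu=\alpha-\alpha'\ge0$ and $\lambda\theta=\alpha't'^2-\alpha t^2\ge0$. Replacing $(y,y^2)$ by $(x_1,x_2)$, we get

$$\alpha F_t-\alpha'F_{t'}=\lambda(x_1-\theta)+\nu(x_2-\theta x_1).$$

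Start with $\alpha_{1,c}=1$ and sum these identities over successive blocks. We obtain $\alpha_{i,c}>0$ and $\lambda_{j,c},\nu_{j,c}\ge0$ such that

$$\alpha_{i,c}F_{t_{i,c}}=F_{t_{1,c}}-\sum_{j<i}\bigl[\lambda_{j,c}(x_1-\theta_j)+\nu_{j,c}(x_2-\theta_jx_1)\bigr]. \tag{6.2}$$

For $1\le j<k$, write $u_j=10n\,x_{2j+1}$ and $v_j=10n\,x_{2j+2}$. Define $S$ by

$$\begin{aligned}
&x_1\ge0,\quad x_2\ge0,\\
&u_j\ge0,\quad u_j\ge x_1-\theta_j,\quad v_j\ge0,\quad v_j\ge x_2-\theta_jx_1&&(1\le j<k),\\
&F_{t_{1,c}}(x)\ge\textstyle\sum_{j<k}(\lambda_{j,c}u_j+\nu_{j,c}v_j)&&(1\le c\le l).
\end{aligned}$$

These are $4k-2+l\le m$ inequalities. Identity (6.2) gives two properties.

(i) Every $x\in S$ satisfies $F_{t_j}(x)\ge0$ for all $j$.

(ii) Let $y,\sigma\in[\theta_{i-1},\theta_i]$, and suppose that $(x_1,x_2)=(y,\sigma y)$ satisfies $F_t\ge0$ for all $t$ in block $i$. Then it extends to a point of $S$ with $x_3^2+\dots+x_n^2\le y^2/100$.

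For (ii), take $u_j=x_1-\theta_j$ and $v_j=x_2-\theta_jx_1$ for $j<i$, and set all remaining coordinates to zero. These values lie in $[0,y]$.

In particular $0\in S$. On $S$ we have $g\ge1$ and $f-g=-x_2-\|x\|^2\le0$. So (1.2) holds, $x^0=0$, $\xi^0=1$ and $\kappa=\Gamma<3$. With $e=1-\xi$,

$$z(\xi)=e+\omega(e),\qquad\omega(e)=\max_{x\in S}\,(ex_1-x_2-\|x\|^2).$$

A point as in (ii) gives

$$\omega(e)\ge ey-\sigma y-(1.01+\sigma^2)y^2. \tag{6.3}$$

*The Dinkelbach step.* Let $0<e\le1$. The choice $y=\sigma=e/8$ is allowed in (ii), since then $F_t=(y-t)^2$. It gives $\omega(e)\ge e^2/16$. Therefore the maximizer has $e/16\le x_1\le e$, and

$$1-T(\xi)=\frac{x_2+\|x\|^2}{1+x_1}\ge2^{-9}e^2. \tag{6.4}$$

*The basis intervals.* For $e=4t_j$, property (i) gives

$$\omega(e)\le\max_{x_1}\,(2t_jx_1+t_j^2-x_1^2)=e^2/8 .$$

Now let $e=t_j$, where $t_j$ is not the first element of its block. Take $y=t_j/2$ and $\sigma=2t_{j-1}$. Then $F_t=(\sigma-2t)y+t^2$ is nonnegative both for $t\le t_{j-1}$ and for $t\ge t_j$. Since $\sigma\le e/100$, (6.3) gives $\omega(e)>e^2/5$.

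Because $D=0$, the function $\omega(e)-e^2/6$ is a polynomial of degree at most 2 on each basis interval. Among $t_{j-4},\dots,t_{j-1}$, at least two are not first in their blocks. So this function changes sign at least three times on $[t_{j-4},t_j]$, and no basis interval covers that range of $e$.

Suppose that $1-\xi_i\ge t_j$ with $j\ge6$. Then $1-\beta_i>t_{j-4}$, so the algorithm continues, and (6.4) gives $1-\xi_{i+1}\ge t_{j-5}$. Since $1-\xi_0\ge t_K$, there are at least $K/5$ iterations. Q.E.D.

We turn to the case $\gamma<0$. The next construction uses the reflection technique of Ben-Tal and Nemirovski [2] and of Kaibel and Pashkovich [10], applied to a hyperbola.

**Lemma 6.2.** Let $n\ge2$, and let $\varphi,\psi$ be independent linear functions on $\mathbb R^n$. There is a simple polytope $P$ with $2n$ facets whose vertices $v_0,\dots,v_{2^n-1}$ satisfy

$$\psi(v_j)=2^{-j},\qquad\varphi(v_j)=2^{-j}-4^{-j}.$$

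The vertex $v_j$ is the unique maximizer of $\varphi-(1-2^{1-j})\psi$ over $P$.

*Proof.* Put $c_i=2^i-1$. Define affine functions of $y\in\mathbb R^n$ by

$$X_0=Z_0=1,\qquad X_i=X_{i-1}+y_i,\qquad Z_i=Z_{i-1}-2^{-c_i}y_i ,$$

and impose the constraints

$$0\le y_i\le2^{c_i}Z_{i-1}-X_{i-1}\qquad(1\le i\le n). \tag{6.5}$$

We claim that the first $i$ pairs of constraints define a combinatorial $i$-cube, at whose vertices $(X_i,Z_i)$ takes the values $(2^j,2^{-j})$, $0\le j<2^i$.

Assume this for $i-1$. At the vertex with index $j<2^{i-1}$, the upper bound in (6.5) is $2^{c_i-j}-2^j>0$. Hence the new polytope is again a combinatorial cube. Setting $y_i=0$ leaves the pair unchanged. Setting $y_i$ to its upper bound changes the pair to $(2^{c_i-j},2^{j-c_i})$. This proves the claim.

Apply the projective map $y\mapsto y/X_n(y)$, whose denominator is positive on the cube. On the image, $1/X_n$ and $Z_n/X_n$ are affine functions, with values $2^{-j}$ and $4^{-j}$ at the vertices. These pairs of values are not collinear. So an affine change of coordinates turns $1/X_n$ into $\psi$ and $(1-Z_n)/X_n$ into $\varphi$.

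The last assertion holds because $2^{1-j}t-t^2$ has its unique maximum at $t=2^{-j}$. Q.E.D.

**Theorem 6.3.** Let $n\ge2$, and let $f,g$ be any pair as in Section 1 with $\gamma<0<\Gamma$. There is a polytope $S$ with $2n$ facets, satisfying (1.2), on which Algorithm B takes at least $2^n-1$ iterations.

*Proof.* Choose an ellipse in $\{f=0\}$ on which $g$ takes both signs. Along it, $g$ is a trigonometric polynomial of degree at most 2, so it has at most four zeros counted with multiplicity. At least two zeros have odd multiplicity, and hence one is simple. At this point $\bar x$ we have $f(\bar x)=g(\bar x)=0$, and the two gradients are independent.

Take $P$ from Lemma 6.2 for $\varphi(v)=\nabla f(\bar x)^tv$ and $\psi(v)=\nabla g(\bar x)^tv$. Let $S=\bar x+\varepsilon P$, with vertices $x^{(j)}=\bar x+\varepsilon v_j$. As $\varepsilon\to0$, the functions $f(\bar x+\varepsilon v)/\varepsilon$ and $g(\bar x+\varepsilon v)/\varepsilon$ tend to $\varphi$ and $\psi$ uniformly on $P$, together with their gradients. Therefore (1.2) holds for small $\varepsilon$, and

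$$f(x^{(j)})/g(x^{(j)})\to1-2^{-j}. \tag{6.6}$$

Let $j\ge1$, let $\varepsilon$ be small and let $\xi\ge0$ be near $1-2^{1-j}$. By Lemma 6.2, the gradient of $f-\xi g$ at $x^{(j)}$ lies in the interior of the normal cone of $S$ there. So $x(\xi)=x^{(j)}$, and the $n$ facets through this vertex form the only feasible basis. The solution is constant on the basis interval.

Fix $\varepsilon$ small enough for all $j$. By (6.6) and induction, the successive iterations find $x^{(1)},x^{(2)},\dots$. The algorithm can stop at one of these vertices only if that vertex is optimal for $QF$. By (6.6), none before $x^{(2^n-1)}$ is optimal. Q.E.D.

**Remark 6.4.** Algorithm A of [8] can take exponentially many steps even when $\gamma>0$. This is to be expected from the known examples of long solution paths [7]. Take the objective (6.1), and repeat the last construction at $\bar x=0$, where $f=g=1$ and the gradients are independent. For small $\varepsilon$, the vertex $x^{(j)}$ solves $Q(1-2^{1-j})$, while $\xi^0\to1$. So Algorithm A passes through at least $2^n-1$ bases. On the same instance Algorithm B takes $O(n^2\log2n)$ iterations, by Theorem 5.3.

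To summarize, the sign of $\gamma$ separates two kinds of objective. For $\gamma<0$, suitable constraints force Algorithm B to take exponentially many iterations. For $\gamma\ge0$, Algorithm C needs only $O(mn\log2n)$ quadratic programs for all real data. We have not closed the factor $\log2n$ between Theorems 5.3 and 6.1. For $\gamma=0$, the bound independent of the data is proved only for Algorithm C. Theorem 6.3 concerns Algorithm B and does not exclude other methods for $\gamma<0$.
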